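# ON THE ALMOST SURE CONVERGENCE OF THE CROSS-ENTROPY METHOD ON FINITE SOLUTION SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove that the Monte-Carlo Cross-Entropy (CE) method with equally weighted elite solutions converges almost surely on every finite solution space, for every objective function and every natural exponential family. No stability, boundedness or isolated-equilibrium assumption is made. The result holds for all but finitely many quantile levels, with gains of order $k^{-a}$ and non-decreasing sample sizes of order at least $k^\beta$, in a range of exponents that includes $1/3\le a\le1$, $\beta>1$. The limit is a possibly degenerate fixed point of the idealized method. For gains of order $1/k$, convergence holds for every quantile level and every $\beta>0$, and it can fail for $\beta=0$.

## 1 INTRODUCTION

The problem treated in this paper is to find

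$$x^*\in\arg\max_{x\in\mathbb X}H(x),\tag{1}$$

where $\mathbb X$ is a finite set and $H$ is any real function on it. The CE method (Rubinstein and Kroese 2004) draws solutions from a parameterized distribution, keeps those that reach a sample quantile of $H$, and moves the distribution toward them.

For product distributions and a constant smoothing parameter, Costa et al. (2007) showed that the method converges to a point mass. Wu and Kolonko (2014) extended that line of work. For general exponential families and decreasing gains, Hu and Hu (2009, Theorem 1) obtained almost sure convergence by stochastic approximation, with sample sizes of order $k^\beta$, $\beta>1$. Their Assumption A6 postulates a continuous mean field and an asymptotically stable equilibrium. It also requires almost every run to return infinitely often to a compact part of the domain of attraction. Hu et al. (2012) describe the limit set through chain recurrence, and need isolated equilibria to obtain a single limit. Later analyses use a compact parameter set (Zhou and Hu 2014; Joseph and Bhatnagar 2018), or infinite Gaussian populations on quadratic functions (Kimura and Akimoto 2026).

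Such hypotheses are ill-suited to (1). The mean field jumps where the quantile changes, equilibria may form continua, and the natural parameters may tend to infinity. In fact, A6 fails on every finite problem when the gains are of order $k^{-a}$, $a<1$, and the sample sizes are polynomial (Example 1).

We remove these hypotheses for finite $\mathbb X$ and the standard, equally weighted elite set.

- Theorem 1 gives almost sure convergence to a fixed point, with a rate, for all but finitely many quantile levels. It requires $0<a\le1$ and $\beta>\max\{a,\,2-3a,\,\min(2a,2-2a)\}$. This covers the exponents in the rate theorem and the experiments of Hu and Hu (2009), as well as some sublinear sample sizes.
- Theorem 2 gives almost sure convergence for every quantile level when $a=1$ and $\beta>0$.

Unequal weights are covered only on runs whose threshold eventually stops changing. We do not treat continuous solution spaces, and the limit need not solve (1).

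Several ideas come from earlier work. Quantile improvement for idealized updates is due to Ollivier et al. (2017) and Akimoto and Ollivier (2013). The use of Łojasiewicz inequalities follows Kurdyka (1998), Absil et al. (2005), Tadić (2015) and Dereich and Kassing (2021). Our condition $3a+\beta>2$ corresponds to the last authors' condition for bounded runs of smooth stochastic gradient descent. The new ingredients are estimates that remain valid as the distribution degenerates, and a potential that controls the random switching between thresholds.

Section 2 presents the algorithm and its gradient structure. Sections 3 and 4 prove the two theorems. Section 5 gives two examples, and Section 6 concludes.

## 2 THE CE RECURSION AND ITS GRADIENT STRUCTURE

Let $f_\theta(x)=\exp(\theta^T\Gamma(x)-K(\theta))$, $\theta\in\mathbb R^m$, be a natural exponential family in minimal form, so that $\mathcal P=\operatorname{conv}\Gamma(\mathbb X)$ has non-empty interior. The map $\theta\mapsto E_\theta[\Gamma]$ is a diffeomorphism onto $\operatorname{int}\mathcal P$. We write $p_\eta$ for the member with mean vector $\eta$.

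Let $h_1<\dots<h_L$ be the values of $H$. Put $A_j=\{H\ge h_j\}$ and $A_{L+1}=\emptyset$. Given a positive non-decreasing function $S$ and $\varepsilon>0$, the weights of Hu and Hu (2009) are

$$w_j(x)=S(H(x))\min\{1,\,(H(x)-h_j+\varepsilon)^+/\varepsilon\}.$$

**Algorithm 1: Monte-Carlo CE**

1. *Choose $\eta_1\in\operatorname{int}\mathcal P$, a quantile level $\rho\in(0,1)$, gains $\alpha_k\in(0,1)$ and sample sizes $N_k$. Set $k=1$.*
2. *Draw $N_k$ independent solutions from $p_k=p_{\eta_k}$, and let $\widehat p_k$ be their empirical distribution.*
3. *Let $J_k=\max\{j:\widehat p_k(A_j)>\rho\}$. Thus $h_{J_k}$ is the order statistic $H_{(\lceil(1-\rho)N_k\rceil)}$.*
4. *Update the mean vector by*
$$\eta_{k+1}=(1-\alpha_k)\eta_k+\alpha_k\frac{\sum_x\widehat p_k(x)w_{J_k}(x)\Gamma(x)}{\sum_x\widehat p_k(x)w_{J_k}(x)},\tag{2}$$
*increase $k$ by one, and return to Step 2.*

Recursion (2) is the form that Hu and Hu (2009) implement in their Section 6, and it keeps $\eta_k$ in $\operatorname{int}\mathcal P$. Their equation (5) also replaces $\eta_k$ on the right by a sample mean. On a finite space that version hits a vertex with positive probability, contrary to their Assumption A1. All results below concern (2).

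Expectations, $\langle v,w\rangle=E_\eta[vw]$ and $\|w\|=\langle w,w\rangle^{1/2}$ refer to the current distribution $p_\eta$. Let $\mathcal L$ be the span of $1,\Gamma_1,\dots,\Gamma_m$. For $w:\mathbb X\to\mathbb R$, put $F_w(\eta)=E_\eta[w]$, and let $g_w$ be the orthogonal projection of $w-F_w$ onto $\mathcal L$. This function represents the natural gradient of $F_w$. It satisfies

$$\langle g_v,w\rangle=\langle g_v,g_w\rangle,\qquad \operatorname{Cov}(\Gamma,w)=\operatorname{Cov}(\Gamma,g_w).$$

For $w=1_{A_j}$ we write $F_j$ and $g_j$. Positive constants $c,C$ may change from line to line, but never depend on $\eta$ or $k$.

The first lemma rests on the boundedness of scaled projections (Stewart 1989), in the form given by Ben-Tal and Teboulle (1990).

**Lemma 2.1.** *We have $\max|g_w|\le C\max|w|$. For fixed $v,w$, the maps $\eta\mapsto p_\eta$ and $\eta\mapsto\langle g_v,g_w\rangle$ are Lipschitz on $\operatorname{int}\mathcal P$, and hence extend to $\mathcal P$.*

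*Proof.* Let $Z$ be the matrix with rows $(1,\Gamma(x)^T)$. By Cramer's rule and the Cauchy–Binet formula, the coefficient vector of the projection of $w$ onto $\mathcal L$ is a convex combination of the vectors $Z_B^{-1}w_B$. Here $Z_B$ ranges over the invertible submatrices formed by $m+1$ rows, and the weights are proportional to $(\det Z_B)^2\prod_{x\in B}p_\eta(x)$. The coefficients are therefore bounded by $C\max|w|$.

The last $m$ coefficients form $\operatorname{Cov}(\Gamma)^{-1}\operatorname{Cov}(\Gamma,w)=\nabla_\eta F_w$. Since $\mathcal P$ is convex, every $F_w$ is Lipschitz, and so is $p_\eta$. Finally,
$$\|g_w\|^2=\operatorname{Var}(w)-\min_{\varphi\in\mathcal L}E[(w-\varphi)^2].$$
The minimum may be restricted to a fixed bounded set, so it is Lipschitz in $p_\eta$. Polarization completes the proof. □

**Lemma 2.2.** *Fix $v$. If $\eta$ and $\eta'=\eta+\operatorname{Cov}_\eta(\Gamma,z)$ lie in $\operatorname{int}\mathcal P$, then*
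$$|F_v(\eta')-F_v(\eta)-\langle g_v,z\rangle|\le C\|g_z\|^2,$$
*with $C$ independent of $z$.*

*Proof.* Replacing $z$ by $g_z$ changes neither side, so assume $z=g_z$. Put $y=z1_{\{|z|\le1\}}$. Then $E|z-y|\le\|z\|^2$.

The distribution $\tilde p=p_\eta e^{g_y}/E[e^{g_y}]$ belongs to the family. Since $g_y$ is centered and uniformly bounded,
$$\sum_x|\tilde p-p_\eta(1+g_y)|\le C\|g_y\|^2\le C\|z\|^2 .$$
Hence, up to errors $O(\|z\|^2)$, the mean vector of $\tilde p$ is $\eta'$ and $E_{\tilde p}[v]=F_v(\eta)+\langle g_v,z\rangle$. Now use that $F_v$ is Lipschitz. □

We also need four facts about sets and functions definable in the real field with all real power functions (Miller 1994; van den Dries and Miller 1996).

- A definable family of non-empty sets has a definable selection.
- A definable function $f(s)$ is $C^1$ for small $s>0$. It either vanishes there, or satisfies $f(s)\sim bs^r$ and $sf'(s)/f(s)\to r$ for some $b\ne0$ and $r\in\mathbb R$.
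- The closure of a definable set has a finite definable $C^1$ Whitney stratification compatible with the set.
- A definable $C^1$ function on a definable $C^1$ manifold has finitely many critical values.

**Lemma 2.3.** *Fix $v$ and $w$.*

*(a) Only finitely many numbers are limits of $F_w$ along sequences in $\operatorname{int}\mathcal P$ on which $\|g_w\|\to0$.*

*(b) For $F^*\in\mathbb R$ and $q\in(0,1)$ there are $\vartheta\in(1/2,1)$ and $s_0>0$ such that, whenever $|F_w-F^*|\le s_0$,*
$$|F_w-F^*|\le\|g_w+\mu g_v\|^{1/\vartheta}+|\mu(F_v-\rho)|^q\quad\text{for all }\mu\in\mathbb R .$$

*Proof.* Consider the bounded manifold $\mathcal M=\{\sqrt{p_\eta}:\eta\in\operatorname{int}\mathcal P\}$. It is definable, because $\ln p\in\mathcal L$ amounts to finitely many equations $\prod_xp(x)^{b(x)}=1$. Its tangent vectors at $y$ are the products $y\varphi$ with $\varphi\in\mathcal L$ centered, and $y\varphi$ has Euclidean length $\|\varphi\|$. The derivative of $F_w=\sum_xw(x)y(x)^2$ in that direction is $2\langle g_w,\varphi\rangle$.

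(a) Stratify $\overline{\mathcal M}$ compatibly with $\mathcal M$. Pass to a subsequence that lies in one stratum and converges, together with its tangent spaces. The differential of $F_w$ vanishes on the limiting space. By Whitney's condition (a), this space contains the tangent space of the stratum of the limit point. So the limit of $F_w$ is a critical value on one of finitely many strata.

(b) Let $Z_s$ be the set of $(y,\mu)\in\mathcal M\times\mathbb R$ with $|F_w-F^*|=s$ and $|\mu(F_v-\rho)|\le s^{1/q}$. If it is empty for all small $s>0$, we are done. Otherwise it is non-empty for all small $s>0$.

Let $\iota(s)$ be the infimum of $\|g_w+\mu g_v\|$ on $Z_s$. Select definably $(y(s),\mu(s))\in Z_s$ at which this norm is at most $\iota(s)+s$. The bounded curve $y(s)$ has a limit at $0$, so $|y'(s)|=O(s^{r-1})$ for some $r\in(0,1/2)$. Also $dF_v/ds=O(|F_v-\rho|/s)$. Therefore
$$1=|dF_w/ds|\le2(\iota(s)+s)|y'(s)|+|\mu\,dF_v/ds|\le C(\iota(s)+s)s^{r-1}+o(1).$$
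For any $\vartheta\in(1-r,1)$ this gives $\iota(s)\ge s^\vartheta$ for small $s$, as required. □

## 3 STRONG CONVERGENCE AND CONVERGENCE RATE

**Assumptions:**

**C1.** *For some $a\in(0,1]$ and $\beta>0$, $ck^{-a}\le\alpha_k\le Ck^{-a}$ and $N_k\ge ck^\beta$. The sequence $N_k$ is non-decreasing.*

**C2.** *The elite solutions are equally weighted: $w_j=1_{A_j}$.*

**C3.** *$\beta>\max\{a,\ 2-3a,\ \min(2a,\,2-2a)\}$.*

**C4.** *For no $j$ is there a sequence in $\operatorname{int}\mathcal P$ along which $F_j\to\rho$ and $\|g_j\|\to0$.*

C2 is the case $S\equiv1$ and $\varepsilon\le\min_j(h_{j+1}-h_j)$. C3 holds whenever $a\ge1/3$ and $\beta>1$. By Lemma 2.3(a), applied to the indicators of all subsets of $\mathbb X$, C4 holds for all $\rho$ outside a finite set that does not depend on $H$.

Let $\mathscr F_k$ be generated by the samples drawn before iteration $k$, and put $\xi_k=\widehat p_k/p_k-1$. Then $E[\xi_k\mid\mathscr F_k]=0$ and $E[\|\xi_k\|^2\mid\mathscr F_k]\le|\mathbb X|/N_k$.

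All conditions on $\beta$ are strict, so we may lower it slightly. Hoeffding's inequality and the Borel–Cantelli lemma then give, almost surely for all large $k$,
$$\sum_x|\widehat p_k(x)-p_k(x)|\le\delta_k:=k^{-\beta/2}.\tag{3}$$
Pathwise estimates below are for all large $k$ on paths satisfying (3). We often omit the index $k$, and $\Delta$ denotes the increment from $k$ to $k+1$. By (3),
$$F_i>\rho+\delta\ \Longrightarrow\ J\ge i\ \Longrightarrow\ F_i>\rho-\delta.\tag{4}$$
With $w=w_J$, recursion (2) reads
$$\Delta\eta=\alpha\operatorname{Cov}(\Gamma,z),\qquad z=w(1+\xi)/\widehat F,\qquad \widehat F=\sum_x\widehat p\,w .\tag{5}$$
Here $\widehat F\ge c$ and $|\widehat F-F_w|\le C\min(\delta,\|\xi\|)$. Hence $E|z-w/F_w|\le C\delta$ and $\|z-w/F_w\|\le C\|\xi\|$. Applying Lemma 2.2 to $\alpha w/F_w$ and Lemma 2.1 to the remainder gives
$$\Delta F_v=\alpha\langle g_v,g_w\rangle/F_w+O(\alpha(\alpha+\delta)).\tag{6}$$

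Under C2, and for a given index $j$, define
$$d_0=\frac{g_j}{\max(F_j,\rho)},\qquad d_1=\frac{g_{j+1}}\rho,\qquad U=\frac{F_{j+1}-\rho}\rho,\qquad \sigma=1_{\{J>j\}}.$$
Suppose that $J\ge j$, $F_j\ge\rho$ and $F_{j+1}\le\rho+\omega$, where $\delta\le\omega\le1$. If $\sigma=1$, then by (4) the function $w/F_w-1_{A_{j+1}}/\rho$ is bounded and has mean absolute value $O(\omega)$. So for both values of $\sigma$,
$$\begin{gathered}\Delta\eta=\alpha\operatorname{Cov}(\Gamma,d_\sigma)+O(\alpha\omega),\qquad \Delta F_v=\alpha\langle g_v,d_\sigma\rangle+O(\alpha(\alpha+\omega)),\\ \|g_z-d_\sigma\|\le C(\|\xi\|+\sigma\sqrt\omega).\end{gathered}\tag{7}$$

Put $t_k=1+\sum_{i<k}\alpha_i$. Call a sequence *small* if it is $O(t_k^{-1-\kappa})$ for some $\kappa>0$. Thus $k^{-b}$ is small when $b>1-a$. If $r_k\ge0$ and $E[r_k]=O(k^{-b})$ with $b>2-a$, then $\sum k^{b'}r_k<\infty$ almost surely for some $b'>1-a$, so the tail sums of $r_k$ are small.

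**Lemma 3.1.** *Let $\chi_k\ge0$ be bounded and $\mathscr F_k$-measurable. Let $M_k$ be martingale differences with $E[M_k^2\mid\mathscr F_k]\le\tau_k\alpha_k\chi_k^2$, where $\tau_k$ is deterministic and small. Suppose that on some event the sequence $V_k$ is bounded and:*

*(i) $\Delta V_k\ge c\alpha_k\chi_k^2+M_k-r_k$ for large $k$, where $r_k\ge0$ has small tail sums;*

*(ii) if $V_k\to V_\infty$, then for some $\vartheta\in(1/2,1)$, $|V_k-V_\infty|$ is at most $C\chi_k^{1/\vartheta}$ plus a small sequence.*

*Then, almost surely on that event, $\sum_{k\ge n}\alpha_k\chi_k=O(t_n^{-\zeta})$ for some $\zeta>0$.*

*Proof.* A martingale converges almost surely where the sum of its conditional variances is finite. Elsewhere it is of smaller order than the partial sums of these variances. Summing (i) therefore shows that $\sum\alpha_k\chi_k^2<\infty$, and that $\sum M_k$ and $V_k$ converge.

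Choose $\kappa>0$ so that all the small sequences involved are $O(t_k^{-1-\kappa})$ and $1+\kappa\le1/(2\vartheta-1)$. Put
$$R_n=\sum_{k\ge n}\alpha_k\chi_k^2,\qquad\lambda^*=\sup\{\lambda:R_n=O(t_n^{-\lambda})\}\ge0.$$
Suppose $\lambda^*\le1$, and take a rational $\lambda$ with $\lambda^*<\lambda<(\lambda^*+1+\kappa)/2$. Then $\sum t_k^{2\lambda-1-\kappa}\alpha_k\chi_k^2<\infty$, so $\sum t_k^\lambda M_k$ converges. Abel summation gives $\sum_{k\ge n}M_k=O(t_n^{-\lambda})$. By (i) and (ii),
$$R_n\le C_1(\chi_n^{1/\vartheta}+t_n^{-\lambda}).$$

Consider the indices $k\le n$ with $t_k\ge t_n/2$. If one of them has $R_k\le2C_1t_k^{-\lambda}$, then $R_n=O(t_n^{-\lambda})$. Otherwise all of them satisfy $R_k-R_{k+1}\ge c\alpha_kR_k^{2\vartheta}$. Convexity then gives $R_{k+1}^{1-2\vartheta}-R_k^{1-2\vartheta}\ge c\alpha_k$ for those with $k<n$, whence $R_n=O(t_n^{-1/(2\vartheta-1)})$. In both cases $R_n=O(t_n^{-\lambda})$, a contradiction.

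So $\lambda^*>1$. The Cauchy–Schwarz inequality on the blocks $2^i\le t_k<2^{i+1}$ finishes the proof. □

The next lemma allows arbitrary $S$, $\varepsilon$ and $\rho$.

**Lemma 3.2.** *Assume C1 and $\beta>\max\{a,2-3a\}$. Almost surely on the event that $J_k=j$ for all large $k$, there are $\eta_\infty\in\mathcal P$ and $\zeta>0$ with $|\eta_k-\eta_\infty|=O(t_k^{-\zeta})$ and $\operatorname{Cov}_{\eta_\infty}(\Gamma,w_j)=0$.*

*Proof.* The hypothesis implies $a+\beta>1$ and $\delta^2=o(\alpha)$. Put $w=w_j$, $V=F_w$ and $\chi=\|g_w\|$. Eventually $F_w\ge c_0$, for a constant $c_0>0$. By (5) and Lemma 2.2,
$$\Delta V\ge\alpha\frac{\chi^2+\langle g_w,w\xi\rangle}{\widehat F}-C\alpha^2(\chi^2+\|\xi\|^2).$$
Let $M=\alpha\langle g_w,w\xi\rangle/\max(F_w,c_0)$. It is a martingale difference with conditional variance at most $C(\alpha/N)\alpha\chi^2$, and $\alpha/N$ is small. It differs from the noise term above by at most $C\alpha\delta\chi\|\xi\|$. Young's inequality and $\delta^2=o(\alpha)$ give
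$$\Delta V\ge c\alpha\chi^2+M-C\alpha^2\|\xi\|^2 .$$
The last term has small tail sums, since $2a+\beta>2-a$. Lemma 2.3(b) with $\mu=0$ supplies condition (ii), so Lemma 3.1 applies.

Next, (5) gives
$$\Delta\eta=O(\alpha\chi)+\alpha\operatorname{Cov}(\Gamma,w\xi)/\max(F_w,c_0)+O(\alpha\delta^2).$$
The middle term is a martingale difference of variance $O(k^{-2a-\beta})$. Hence the tail sums of the last two terms are $O(k^{-b})$ for some $b>0$. This proves convergence at the stated rate. Since $\sum\alpha_k=\infty$, we have $\liminf\chi_k=0$, and the last claim follows by continuity. □

We now show that the threshold cannot keep moving up and down, except near a tie.

**Lemma 3.3.** *Assume C1, C2 and C4. There is $\omega_0>0$ such that, almost surely, some index $j$ satisfies*
$$F_j(\eta_k)\ge\rho+\omega_0/2,\qquad J_k\ge j,\qquad F_{j+1}(\eta_k)\le\rho+\delta_k\tag{8}$$
*for all large $k$. If $\beta>2a$, then $J_k=j$ for all large $k$.*

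*Proof.* By C4 there is $\omega_0\in(0,1-\rho)$ such that $\|g_i\|^2\ge2c_1>0$ whenever $|F_i-\rho|\le\omega_0$. If also $l\ge i$ and $|F_l-\rho|\le\omega_0$, then, after decreasing $\omega_0$, Lemma 2.1 gives
$$\langle g_i,g_l\rangle=\|g_i\|^2-E[g_i1_{A_i\setminus A_l}]\ge c_1 .$$
By (4) and (6), therefore,
$$|F_i-\rho|\le\omega_0\ \text{ and }\ J\ge i\quad\Longrightarrow\quad\Delta F_i\ge c\alpha.\tag{9}$$

Suppose $F_i>\rho+\delta$ at a large time. By (4) and (9), $F_i$ increases until it exceeds $\rho+\omega_0$. Its increments tend to zero, so it never afterwards falls below $\rho+\omega_0/2$. Let $j$ be the largest index for which $F_j>\rho+\delta$ infinitely often. It exists because $F_1=1$, and it satisfies (8).

If $\beta>2a$, then $\delta=o(\alpha)$. A late step with $J_k>j$ would give $F_{j+1}(\eta_{k+1})\ge\rho-\delta_k+c\alpha_k$, contradicting (8). □

In the remaining case, the iteration may switch at random between the directions $d_0$ and $d_1$. Its mean direction is close to $(1-B)d_0+Bd_1$, where the switching probability $B$ is a function of $U$. After division by $1-B$ this is a gradient, which suggests the potential used next.

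**Lemma 3.4.** *Assume C1–C4 and $a>1/2$. Almost surely on the event (8) with $j<L$, there are $\eta_\infty\in\mathcal P$ and $\zeta>0$ with $|\eta_k-\eta_\infty|=O(t_k^{-\zeta})$.*

*Proof.* Here C3 says that $\beta>a$ and $\beta>2-2a$. Put
$$e_k=\sqrt{(1-\rho)/(\rho N_k)}\le C\delta_k,\qquad s=U/e,\qquad B=P(\sigma=1\mid\mathscr F_k).$$
With $\Phi$ the standard normal distribution function,
$$B=\Phi(s)+O(e).\tag{10}$$
Indeed, $B$ is the probability that a binomial variable with parameters $N$ and $F_{j+1}$ exceeds $\rho N$. For $F_{j+1}$ in a fixed small neighborhood of $\rho$, the Berry–Esseen theorem gives $B=\Phi(s')+O(e)$, where $s'=s(1+O(e|s|))$ lies between $s/2$ and $2s$. Thus $\Phi(s')-\Phi(s)=O(e)$. Outside that neighborhood, (10) follows from Chebyshev's inequality.

*The potential.* For a large constant $T$, define
$$\mu(s)=\frac{\Phi(\min(s,T+1))}{1-\Phi(\min(s,T+1))},\qquad\psi(s)=\int_{-\infty}^s\mu,\qquad V=\ln F_j+e\,\psi(s).$$
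Writing $\mu=\mu(s)$ and $\Phi=\Phi(s)\le\mu$, also define
$$G=d_0+\mu d_1,\quad\bar d=(1-\Phi)d_0+\Phi d_1,\quad\nu=\min(1,\alpha/e),\quad\chi^2=\|G\|^2+\nu\mu^2+\alpha^2 .$$

If $s\le T$, then $\bar d=(1-\Phi)G$ and $\Phi=(1-\Phi)\mu$. If $s>T$, then $0<F_{j+1}-\rho\le\delta$, so $\|d_1\|\ge c$ by C4. Since $\|d_0\|\le1/\rho$, we can fix $T$ so large that $\langle G,\bar d\rangle\ge c$ in this second case. In both cases $\langle G,\bar d\rangle\ge0$, and
$$\langle G,\bar d\rangle+\Phi\mu\nu1_{\{s\le T\}}\ge c(\|G\|^2+\nu\mu^2),\qquad\|\bar d\|\le C\chi.\tag{11}$$

*One step.* The derivative of $e\psi(U/e)$ with respect to $e$ is $\psi(s)-s\mu(s)$, which is bounded. Changing $e_k$ to $e_{k+1}$ therefore costs at most $C|\Delta e|$. For fixed $e$, the increment of $e\psi(U/e)$ is
$$\mu\,\Delta U+e\int_0^{\Delta U/e}\big(\mu(s+y)-\mu(s)\big)\,dy,$$
and the second term is non-negative.

If $\sigma=1$, then $\Delta U\ge c\alpha$ by (9). Since $\mu'\ge c\mu$ on $(-\infty,T+1)$, we have $\mu(s+y)-\mu(s)\ge c\mu(s)\min(y,1)$ for $s\le T$ and $y\ge0$. So the second term is at least $c\sigma\alpha\mu\nu1_{\{s\le T\}}$. Lemma 2.2 now yields
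$$\Delta V\ge\alpha\langle G,g_z\rangle-C\alpha^2\|g_z\|^2+c\sigma\alpha\mu\nu1_{\{s\le T\}}-C|\Delta e| .$$

Apply (7) with $\omega=\delta$, noting that $\|g_z\|^2\le C(\|d_0\|^2+\sigma+\|\xi\|^2)$. This gives
$$\Delta V\ge\alpha\big(\langle G,d_0\rangle+\sigma Y\big)-C\alpha\big(\chi\|\xi\|+\alpha\|d_0\|^2+\alpha\|\xi\|^2\big)-C|\Delta e|,\tag{12}$$
where
$$Y=\langle G,d_1-d_0\rangle+c\mu\nu1_{\{s\le T\}}-C\sqrt\delta\,\|G\|-C\alpha$$
is $\mathscr F_k$-measurable and $|Y|\le C\chi$. Put $M=\alpha Y(\sigma-B)$. Its conditional variance is at most $C\alpha\cdot\alpha\chi^2$, and $\alpha$ is small because $a>1/2$.

By (10), $\alpha\sigma Y=M+\alpha\Phi Y+O(\alpha e\chi)$. By (11),
$$\langle G,d_0\rangle+\Phi Y\ge c(\chi^2-\alpha^2)-C\mu\sqrt\delta\,\|G\|-C\alpha\mu .$$
Since $\beta>a$, we have $\delta/\nu\le\delta+C\delta^2/\alpha\to0$. Consequently
$$\mu\sqrt\delta\,\|G\|\le\sqrt{\delta/\nu}\,\chi^2=o(\chi^2),\qquad\alpha\mu\le\frac{\alpha\chi}{\sqrt\nu}\le C\chi(\alpha+e).$$
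Also $\alpha\|d_0\|^2\le C\alpha(\chi^2+\mu)$. Inserting these bounds in (12) and using Young's inequality, we obtain
$$\Delta V\ge c\alpha\chi^2+M-C\alpha(\alpha^2+e^2+\|\xi\|^2)-C|\Delta e| .$$
The subtracted terms have small tail sums, because $3a>2-a$, $a+\beta>2-a$, and $e_k$ is non-increasing and small. This is condition (i) of Lemma 3.1.

*Summation.* Both $\psi(s)$ and $|s|\mu(s)$ are at most $C(1+s^+)$, so $e\psi(s)+|\mu U|\le C\delta$. Suppose $V_k\to V_\infty$. Apply Lemma 2.3(b) with $F^*=\exp V_\infty$ to $F_jG=g_j+(\mu F_j/\rho)g_{j+1}$. It gives
$$|V-V_\infty|\le C\chi^{1/\vartheta}+C\delta^q .$$
For $q$ close to one, $\delta^q$ is small. So Lemma 3.1 applies.

Finally, by (7) and (10),
$$\Delta\eta=\alpha\operatorname{Cov}(\Gamma,\bar d)+\alpha(\sigma-B)\operatorname{Cov}(\Gamma,d_1-d_0)+O(\alpha\delta).$$
The first term is $O(\alpha\chi)$ by (11). The other two have tail sums $O(k^{-b})$ for some $b>0$, since $2a>1$ and $a+\beta/2>1$. □

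It remains to exclude limits at which $d_0$ and $d_1$ cancel each other. The argument is in the spirit of Pemantle (1990).

**Lemma 3.5.** *In Lemma 3.4, $\operatorname{Cov}_{\eta_\infty}(\Gamma,1_{A_j})=0$ almost surely.*

*Proof.* Since $\sum\alpha\chi<\infty$, there is a subsequence along which $\|G\|\to0$ and $\mu\to\mu^*\ge0$. If $\mu^*=0$, the claim follows.

Suppose $\mu^*>0$. Then $s$ is bounded below along the subsequence, so $U(\eta_\infty)=0$. By C4 and Lemma 2.1, $b_1=\|d_1\|^2$ has a positive limit, and $b_0=\langle d_0,d_1\rangle$ has the negative limit $-\mu^*\lim b_1$. If $U<-\delta/\rho$ at a late time, then $\sigma=0$, and $\Delta U<0$ by (7). This situation persists, contradicting $U\to0$.

Hence, for some integer $l$, all large times are *good*, in the sense that
$$F_j\ge\rho+\omega_0/2,\qquad|U|\le\delta/\rho,\qquad b_0\le-1/l,\qquad b_1\ge1/l .$$
We show that this event is null for each $l$.

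At good times, define $s^*$ by $\Phi(s^*)=-b_0/(b_1-b_0)$. It is a bounded Lipschitz function of $(b_0,b_1)$. Put $W=U-es^*=e(s-s^*)$, so that $W=O(\delta)$. On the event in question, (7) gives
$$\Delta W=\alpha(b_1-b_0)(\sigma-\Phi(s^*))+O\big(\alpha(\alpha+\delta)+|\Delta e|\big).$$
The leading term has absolute value at least $c\alpha$. Moreover $W(\Phi(s)-\Phi(s^*))\ge0$ and $\delta(\alpha+\delta)=o(\alpha)$. Using (10), we get
$$\Delta(W^2)\ge c\alpha^2+M'-C\delta|\Delta e|,\qquad M'=2\alpha W(b_1-b_0)(\sigma-B).$$
Set $M'=0$ at times that are not good. Then $M'$ is a martingale difference bounded by $C\alpha\delta$.

Let $\Lambda_n=\sum_{n\le k<2n}\alpha_k^2\ge cn^{1-2a}$. As $\beta>a\ge2a-1$, we have $\delta_n^2=o(\Lambda_n)$. Summing the last inequality shows that, on our event, $\sum_{n\le k<2n}M'_k\le-c\Lambda_n$ for all large $n$. By Chebyshev's inequality, this has probability $O(\delta_n^2/\Lambda_n)\to0$ for each single $n$. So the event is null. □

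For a limit $\eta_\infty$, write $p_\infty=p_{\eta_\infty}$. Let $\gamma_\infty$ be the quantile determined by
$$p_\infty(H\ge\gamma_\infty)>\rho\ge p_\infty(H>\gamma_\infty).$$

**Theorem 1.** *Let $\mathbb X$ be finite, and let $H$, the exponential family and $\eta_1$ be arbitrary. Assume C1–C3, and let $\rho$ satisfy C4, which excludes only finitely many values. Then, with probability one, Algorithm 1 converges. More precisely, there are random $\eta_\infty\in\mathcal P$ and $\zeta>0$ such that*
$$|\eta_k-\eta_\infty|+\sum_x|p_k(x)-p_\infty(x)|=O(t_k^{-\zeta}),$$
*and the limit satisfies the fixed point equation of the idealized method,*
$$\eta_\infty=E_{p_\infty}[\Gamma(X)\mid H(X)\ge\gamma_\infty].\tag{13}$$

*Proof.* Let $j$ be given by Lemma 3.3. If $a\le1/2$, then C3 gives $\beta>2a$. In that case, and also if $j=L$, we have $J_k=j$ eventually, and Lemma 3.2 applies. Otherwise Lemmas 3.4 and 3.5 apply.

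By (8), $\gamma_\infty=h_j$, so $\operatorname{Cov}_{\eta_\infty}(\Gamma,1_{A_j})=0$ is (13). Lemma 2.1 transfers the rate to $p_k$. □

The rate is a power of $k$ when $a<1$ and a power of $\ln k$ when $a=1$. It needs no condition on a Jacobian.

For general weights, suppose that all the $F_j(\eta_k)$ eventually stay a fixed distance from $\rho$, as in Assumption B2(ii) of Hu and Hu (2009). Their increments tend to zero, so $J_k$ is eventually constant by (4). Under C1 and $\beta>\max\{a,2-3a\}$, Lemma 3.2 then gives convergence for every $S$, $\varepsilon$ and $\rho$, again without A6.

## 4 EXTENSION TO ARBITRARY QUANTILE LEVELS

For harmonic gains, both C3 and C4 can be dropped. The proof averages the switching over short blocks of iterations.

**Theorem 2.** *Let $\mathbb X$ be finite. Assume C2, and C1 with $a=1$ and any $\beta>0$. Then for every $\rho\in(0,1)$, $\eta_k$ and $p_k$ converge with probability one. The limit satisfies (13) whenever $p_\infty(H>\gamma_\infty)<\rho$.*

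*Proof.* Fix a path satisfying (3). Let $j$ be the largest index such that $(F_j(\eta_k)-\rho)^+$ is not $O(k^{-b})$ for any $b>0$. It exists because $F_1=1$. Choose $b>0$ so small that, with $\ell_k=k^{-b}$, each of $\alpha_k$, $\delta_k$ and $F_{j+1}(\eta_k)-\rho$ is eventually at most $\ell_k^2$.

*Blocks.* Starting from a large time $n$, divide the iterations into consecutive blocks.

- If a block starts at $k$ and $\sigma_k=0$, it is $\{k\}$.
- If $\sigma_k=1$, consider the window of indices $i\ge k$ with $\alpha_k+\dots+\alpha_i\le\ell_k$. The block ends at the last index in this window with $\sigma_i=1$.

Suppose for now that $F_j>\rho+\delta$ at the times considered, so that (7) holds with $\omega=\ell_k^2$.

Take a block of the second kind and put $\ell=\ell_k$. Let $\tau_0$ and $\tau_1$ be the total gains of its steps with $\sigma=0$ and $\sigma=1$. Put $D=\tau_0d_0+\tau_1d_1$, evaluated at $\eta_k$. From now on, $\Delta$ is the increment over a block.

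Since $\eta$ moves by $O(\ell)$ in the window, (7) and Lemma 2.1 give $\Delta F_v=\langle g_v,D\rangle+O(\ell^2)$. This includes the coordinates of $\eta$, for which $v=\Gamma_i$. By (4), $U=O(\ell^2)$ at both ends of the block. Hence $\langle d_1,D\rangle=O(\ell^2)$, and
$$\big|\,\|D\|^2-\tau_0\langle d_0,D\rangle\big|\le C_1\ell^3 .$$

If $\|D\|^2\le2C_1\ell^3$, call the block idle and put $\tau=\chi=0$. Otherwise $\tau_0\langle d_0,D\rangle\ge\|D\|^2/2$, so $\tau_0\ge c\ell^{3/2}$. In that case put
$$\tau=\tau_0,\qquad\mu=\tau_1/\tau_0,\qquad\chi=\|d_0+\mu d_1\|,$$
and note that $|\mu U|=O(\ell^{3/2})$. For a block of the first kind, put $\tau=\alpha_k$, $\mu=0$ and $\chi=\|d_0\|$. Every block then satisfies
$$\Delta F_j\ge c\tau\chi^2-r,\qquad|\Delta\eta|\le C\tau\chi+r,\tag{14}$$
where $r=C\alpha_k\ell_k^2$ for the first kind and $r=C\ell_k^{3/2}$ for the second.

If blocks of the second kind start at $k<k'$, then $k'$ lies outside the window of $k$, so $t_{k'}-t_k\ge\ell_k/2$. Thus $O(1/\ell_i)$ of them start in $[i,2i)$. The sum of $r$ over all blocks starting at or after $i$ is therefore $O(\ell_i^{1/2})$.

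By the choice of $j$, we can take $n$ arbitrarily large with $F_j(\eta_n)\ge\rho+\ell_n^{1/4}$. By induction, (14) gives $F_j\ge\rho+\ell_n^{1/4}-C\ell_n^{1/2}$ at the start of each block. Within the next window $F_j$ changes by $O(\ell_n)$, so it stays above $\rho+\delta$. This justifies our supposition at all times.

*Summation.* At the start of each block, consider $F_j$ minus the sum of $r$ over this and all later blocks. By (14), this quantity increases to a limit $F^*$. Let $y$ and $y'$ be its distances from $F^*$ at the start of a block and of the next block. Then $y-y'\ge c\tau\chi^2$.

For a non-idle block starting at a large $k$, Lemma 2.3(b) with $q=1/3$ gives
$$y\le C_2(\chi^{1/\vartheta}+\ell_k^{1/2}).$$
If $y\ge2C_2\ell_k^{1/2}$, then $\chi\ge cy^\vartheta$, and so
$$\tau\chi\le C(y-y')y^{-\vartheta}\le C\big(y^{1-\vartheta}-(y')^{1-\vartheta}\big).$$
These terms have a finite sum.

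The other non-idle blocks starting in $[i,2i)$ satisfy $\sum\tau\le C$. Since $y$ is non-increasing, they also satisfy $\sum\tau\chi^2\le C\ell_i^{1/2}$. They thus contribute $O(\ell_i^{1/4})$ to $\sum\tau\chi$, which is summable over dyadic $i$.

By (14), $\eta$ converges along the block starts. Its oscillation within a block tends to zero, so $\eta_k$ converges, and so does $p_k$.

In the limit, $F_j>\rho\ge F_{j+1}$, so $\gamma_\infty=h_j$. If the second inequality is strict, all late blocks are of the first kind. Then $\sum\alpha_k\|d_0\|<\infty$, which implies (13). □

## 5 EXAMPLES

**Example 1: the limit must be allowed to be random and degenerate.** Assume C1 with $a<1$, and let $N_k$ grow at most polynomially. Fix a vertex $v$ of $\mathcal P$ and put $\pi_k=\prod_{i<k}(1-\alpha_i)$.

If every solution drawn before iteration $k$ has $\Gamma(x)=v$, then $\eta_k-v=\pi_k(\eta_1-v)$. Apply Markov's inequality to an affine function that vanishes at $v$ and is positive on the rest of $\mathcal P$. It gives $p_k(\Gamma\ne v)\le C\pi_k$. Since $p_k(\Gamma=v)>0$ and $\sum N_k\pi_k<\infty$, with positive probability no other solution is ever drawn.

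So every vertex is the limit with positive probability. In particular, no compact subset of $\operatorname{int}\mathcal P$ is visited infinitely often by almost every run, as A6 would require. The mechanism is the one studied by Costa et al. (2007).

**Example 2: Theorem 2 fails for $\beta=0$.** Take $N_k=2$, $\rho<1/2$, $m=2$ and equal weights. With $z_i=e^{\theta_i}$, put
$$u=z_1-2,\quad v=z_2-2,\quad R=u^2+v^2-1,\quad Q=(1+z_1+z_2)^4,\quad Y=R^2/Q .$$
Let $\mathbf b_0=(1,1,1,1)$, $\mathbf b_1=(1,-1,-1,1)$, $\mathbf b_2=(-1,3,-3,1)$ and $\mathbf b_3=(-1,0,0,1)$. For a positive integer $T$ and a small rational $\lambda>0$, the polynomials
$$(Q_1,\dots,Q_4)=Q\mathbf b_0+\lambda(u\mathbf b_1+v\mathbf b_2)-\lambda^2TR^2\mathbf b_3$$
have positive rational coefficients. For each $i$ and each monomial $z_1^{n_1}z_2^{n_2}$, place in $\mathbb X$ a number of points proportional to its coefficient in $Q_i$. Give these points $H=i$ and $\Gamma=(n_1,n_2)$. Then $\pi_i:=P_\theta(H=i)=Q_i/(4Q)$, and the law of $\Gamma$ does not depend on $\lambda$ or $T$.

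The algorithm selects the better of two solutions and averages in case of a tie. Its mean increment, divided by $\alpha_k$, is therefore $\Omega(\pi,\nabla_\theta\pi)$, where
$$\Omega(\mathbf b,\mathbf b')=\sum_{l<i}(b_lb'_i-b_ib'_l).$$
We have $\Omega(\mathbf b_0,\mathbf b_1)=\Omega(\mathbf b_0,\mathbf b_2)=0$, $\Omega(\mathbf b_1,\mathbf b_2)=4$ and $\Omega(\mathbf b_0,\mathbf b_3)=6$. On compact sets the mean field is thus
$$\frac{\lambda^2}{16Q^2}\Big[4(u\nabla_\theta v-v\nabla_\theta u)-6TQ^2\nabla_\theta Y+O(\lambda)\Big].$$

Let $\mathcal A$ be the component of $\{Y\le y_0\}$ that contains the circle $R=0$. For small $y_0$ it is compact, and $\nabla_\theta(R/\sqrt Q)$ and $u\nabla_\theta v-v\nabla_\theta u$ are linearly independent on it. Choose $T$ large and then $\lambda$ small. The mean field then has no zero on $\mathcal A$. On the part of $\mathcal A$ where $Y\ge y_0/2$, it has a negative inner product with $\nabla_\eta Y=\operatorname{Cov}(\Gamma)^{-1}\nabla_\theta Y$.

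Start on the circle with $\alpha_k=1/(k+k_0)$. Up to the exit time from $\mathcal A$, the martingale part of $Y$ has total variance $O(1/k_0)$, and the Taylor remainders sum to $O(1/k_0)$. By Doob's inequality, for large $k_0$ the run stays in $\mathcal A$ forever with probability at least $1/2$.

Almost no such run converges. Indeed, the martingale part of $\eta_k$ converges, $\sum\alpha_k=\infty$, and the mean field is continuous and non-zero on $\mathcal A$.

## 6 CONCLUSIONS

On finite solution spaces, the stability assumption of Hu and Hu (2009) can be removed for the equally weighted CE recursion. Polynomial schedules satisfying C3 give almost sure convergence to a fixed point for all but finitely many quantile levels. With harmonic gains, every quantile level and every positive growth exponent is admissible, and exponent zero is not. We have not determined whether C3 is optimal for $a<1$, or whether C4 is needed there.
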